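\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ut}{\mathbf{u}_{\theta}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{\LARGE\bf An Elementary Proof of the Three-Phase Trajectory for
Escort-Assisted Evasion from a Triggered Equal-Speed Pursuer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the problem of a leader that must reach a goal in
minimum time while an escort draws a pursuer away along a straight line.
Suppose that the pursuer is already triggered, the speeds are equal, the
leader starts and ends strictly outside the pursuer's safety circle, and
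the direct path is infeasible. Faysal et al.\ used the state-constrained
minimum principle to show that an optimal trajectory with finitely many
boundary junctions is a straight segment, one boundary arc, and a second
straight segment. We give a short proof that rests on the triangle
inequality. It also yields the boundary dynamics and the continuity of the
velocity, and it needs no assumption on the number of junctions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A vehicle whose route is blocked by a threat may arrive sooner if a
teammate lures the threat away. The vehicle must then plan around a
forbidden region that moves. When the shape of the optimal trajectory is
known in advance, this planning problem reduces to a few scalar equations.

Results of this kind are familiar in motion planning. Fujimura and
Samet~\cite{FujimuraSamet1993} described time-minimal motions among
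translating convex polygons that are slower than the vehicle. Among growing
disks, time-minimal paths consist of tangent segments and boundary
spirals~\cite{BergOvermars2007}, as can be seen by shortcutting any path of
a different form~\cite[Lemma~1]{NouriSack2018}. Trajectories that enter,
ride, and leave a moving circle also occur in evasion from a
sensing-limited pursuer~\cite{MaityEtAl2024}.

Faysal et al.~\cite{FaysalEtAl2026} studied a leader whose escort triggers
such a pursuer, after which the forbidden disk translates at the leader's
own speed. Their main result~\cite[Theorem~1]{FaysalEtAl2026} is that, with
strictly safe endpoints and an infeasible direct path, the optimal
trajectory is straight--boundary--straight. Their proof, the only earlier
one that we know, uses the minimum principle with state constraints. It
involves costate jumps, continuity of the Hamiltonian, a transversality
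condition, and the exclusion of abnormal extremals, and it is restricted to
trajectories with finitely many boundary junctions.

Shortcutting would be simpler, but it does not apply as it stands. Among
growing disks, the rest of a safe path remains safe when it is flown
earlier. This fails for a translating disk. In the frame of the pursuer the
disk is fixed, and the leader faces a Zermelo navigation problem whose wind
equals its own speed~\cite{YoshikawaSabau2012}. In that frame, however, the
goal moves. A leader that reaches its final relative position early and
stays there meets the goal no sooner than before.

The contribution of this paper is to break this tie. First, we move any
time saved in the pursuer's frame to the end of the trajectory, where the
safety constraint is inactive, and show that one straight cut then gives a
strictly earlier arrival. Second, we derive the whole theorem from this
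fact, for arbitrary measurable headings and without costates. The second
step adapts the classical shortcut argument for straightness and tangency,
as used in~\cite{NouriSack2018}. Two elementary observations are taken
from~\cite{FaysalEtAl2026} and proved again here: a straight unconstrained
arc cannot join two boundary contacts, and the boundary kinematics has two
branches.

Section~\ref{sec:problem} states the problem,
Section~\ref{sec:structure} proves the theorem, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}
We use the planar model of~\cite[Section~III]{FaysalEtAl2026}. The leader
and the pursuer have positions $\x_L(t)$ and $\x_P(t)$ and a common speed
$v>0$. For an angle $\alpha$, write
\[
\mathbf{u}_\alpha\triangleq
\begin{bmatrix}\cos\alpha\\ \sin\alpha\end{bmatrix},
\qquad
\btau_\alpha\triangleq
\begin{bmatrix}-\sin\alpha\\ \cos\alpha\end{bmatrix}.
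\]

\subsection{Pursuer Motion After Engagement}
Time is measured from the instant at which the escort triggers the pursuer.
The escort enters the problem only through the engagement angle $\theta$,
which is arbitrary but fixed:
\begin{equation}
\x_P(t)=\x_{P0}+vt\,\ut,\qquad t\ge 0.
\label{eq:pursuer}
\end{equation}

\subsection{Leader Minimum-Time Problem}
Let $\x_{L0}$ be the start, $\x_g$ the goal, and $R>0$ the safety radius.
A Lipschitz trajectory $\x_L:[0,t_f]\to\mathbb{R}^2$ is \emph{feasible} if
\begin{equation}
\begin{aligned}
&\x_L(0)=\x_{L0},\qquad \x_L(t_f)=\x_g,\\
&\|\dot{\x}_L(t)\|=v \quad\text{for almost every } t,\\
&\|\x_L(t)-\x_P(t)\|\ge R \quad\text{for } 0\le t\le t_f,\\
&\|\x_L(t)-\x_P(t)\|> R \quad\text{for } t\in\{0,t_f\}.
\end{aligned}
\label{eq:feasible}
\end{equation}
A \emph{minimum-time trajectory} is a feasible trajectory with the least
$t_f$. As in~\cite{FaysalEtAl2026}, we describe these minimizers and do not
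assert that every instance has one.

\subsection{Straight-Line Infeasibility}
The \emph{direct trajectory} runs straight from $\x_{L0}$ to $\x_g$ at
speed $v$. It is optimal whenever it is feasible, so we assume that
\begin{equation}
\text{the direct trajectory is not feasible.}
\label{eq:blocked}
\end{equation}
This is assumed in~\cite{FaysalEtAl2026} for every engagement angle. We
need it only for the given one.

\section{Optimal Trajectory Structure}
\label{sec:structure}
Choose the origin and the unit of time so that $\x_{P0}=\mathbf{0}$ and
$v=1$. The speed is restored in Theorem~\ref{thm:main}. In the frame of the
pursuer, the leader must avoid the fixed open disk
$D\triangleq\{\mathbf{p}:\|\mathbf{p}\|<R\}$.

A \emph{safe motion} is a Lipschitz curve $\y$ on a compact time interval
that avoids $D$ and satisfies $\|\dot{\y}+\ut\|=1$ almost everywhere. Safe
motions may be shifted in time and concatenated. Resting at a point outside
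$D$ is a safe motion, in which the leader co-moves with the pursuer.
Integrating the unit vector $\dot{\y}+\ut$ over $[a,b]$ and applying the
triangle inequality gives
\begin{equation}
\begin{gathered}
\|\y(b)-\y(a)+(b-a)\ut\|<b-a\\
\text{unless $\y$ is affine on $[a,b]$.}
\end{gathered}
\label{eq:triangle}
\end{equation}
Here \emph{affine} means having constant velocity, a property that is the
same in both frames. By~\eqref{eq:blocked}, no feasible trajectory is
affine on its whole time interval.

Fix a minimum-time trajectory. Its relative position
$\z\triangleq\x_L-\x_P$ is a safe motion on $[0,t_f]$, with active set
\[
\mathcal{A}\triangleq\{t\in[0,t_f]:\|\z(t)\|=R\}.
\]

\begin{lemma}[Fastest Relative Motion]
\label{lem:fastest}
For $0\le a<b\le t_f$, no safe motion leads from $\z(a)$ to $\z(b)$ in less
time than $b-a$.
\end{lemma}

\begin{proof}
Suppose that one does. Substitute it for the part of $\z$ on $[a,b]$, and
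spend the time saved resting at the endpoint $\q\triangleq\z(t_f)$. The
result is a safe motion $\y$ on $[0,t_f]$ with the same endpoints as $\z$.
It therefore describes a feasible trajectory, and by~\eqref{eq:blocked} it
is not constant. By continuity, there is a time $s<t_f$ at which
$\w\triangleq\y(s)-\q$ satisfies
\begin{equation}
0<\|\w\|<\|\q\|-R.
\label{eq:small}
\end{equation}

Let the leader follow $\y$ until time $s$ and then head straight for the
goal. This last leg runs from $\q+\w+s\ut$ to $\x_g=\q+t_f\ut$, so the
leader arrives at time $t_f-\eta$, where
\[
\eta\triangleq(t_f-s)-\|(t_f-s)\ut-\w\|\le\|\w\|.
\]
The motion $\y$ is not affine on $[s,t_f]$, because it rests at $\q$ near
$t_f$ while $\y(s)\ne\q$. Hence $\eta>0$ by~\eqref{eq:triangle}.

During the last leg, the relative position follows the segment from
$\q+\w$ to $\x_g-(t_f-\eta)\ut=\q+\eta\ut$. This segment stays within
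distance $\|\w\|$ of $\q$, so by~\eqref{eq:small} all its points have norm
greater than $R$. The new trajectory is thus feasible and arrives before
$t_f$, a contradiction.
\end{proof}

\begin{lemma}[Safe Segments Are Followed]
\label{lem:segment}
If $0\le a<b\le t_f$ and the segment from $\z(a)$ to $\z(b)$ avoids $D$,
then $\z$ is affine on $[a,b]$.
\end{lemma}

\begin{proof}
Suppose not, and let $\mathbf{d}\triangleq\z(b)-\z(a)$. The continuous
function $\sigma\mapsto\|\mathbf{d}+\sigma\ut\|-\sigma$ is nonnegative at
$0$ and, by~\eqref{eq:triangle}, negative at $b-a$. It therefore vanishes
at some $\sigma\in[0,b-a)$. If $\sigma>0$, then
$\|\mathbf{d}/\sigma+\ut\|=1$, so traversing the segment with velocity
$\mathbf{d}/\sigma$ is a safe motion of duration $\sigma$. If $\sigma=0$,
then $\mathbf{d}=\mathbf{0}$ and no time is needed. Both cases contradict
Lemma~\ref{lem:fastest}.
\end{proof}

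\begin{lemma}[Single Boundary Arc]
\label{lem:arc}
There are times $0<t_e<t_x<t_f$ such that $\mathcal{A}=[t_e,t_x]$. On
$[0,t_e]$ and on $[t_x,t_f]$, the relative velocity is a nonzero constant,
orthogonal to $\z(t_e)$ and to $\z(t_x)$, respectively.
\end{lemma}

\begin{proof}
\emph{Active set.} The set $\mathcal{A}$ is closed and contains neither $0$
nor $t_f$. Near a time outside $\mathcal{A}$, the curve $\z$ stays in a
disk disjoint from $D$, so it is affine there by Lemma~\ref{lem:segment}.
Hence $\z$ is affine on the closure of each component of
$[0,t_f]\setminus\mathcal{A}$, and \eqref{eq:blocked} gives
$\mathcal{A}\ne\varnothing$. No component has both ends in $\mathcal{A}$,
since convexity would give $\|\z\|\le R$ on it. Thus
$\mathcal{A}=[t_e,t_x]$ with $0<t_e\le t_x<t_f$.

\emph{Tangency.} Let $\mathbf{c}$ be the relative velocity on $[0,t_e]$.
Since $\z$ reaches the circle from outside, $\mathbf{c}\ne\mathbf{0}$ and
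$\mathbf{c}^\top\z(t_e)\le0$. Suppose that $\mathbf{c}^\top\z(t_e)<0$. Then
\[
\z(0)^\top\z(t_e)=R^2-t_e\,\mathbf{c}^\top\z(t_e)>R\|\z(t_e)\|.
\]
By continuity, $\z(0)^\top\z(t)>R\|\z(t)\|$ for some $t>t_e$. The
half-plane
\[
\{\mathbf{p}:\mathbf{p}^\top\z(t)\ge R\|\z(t)\|\}
\]
avoids $D$ and contains both $\z(0)$ and $\z(t)$. By
Lemma~\ref{lem:segment}, $\z$ keeps the velocity $\mathbf{c}$ beyond $t_e$
and so enters $D$, which is impossible. Hence $\mathbf{c}^\top\z(t_e)=0$.
The statement of Lemma~\ref{lem:segment} also holds for the reversed curve
$t\mapsto\z(t_f-t)$, so the same argument applies at $t_x$.

\emph{Positive duration.} If $t_e=t_x$, then $\z(0)$ and $\z(t_f)$ both lie
on the tangent line at $\z(t_e)$, which avoids $D$.
Lemma~\ref{lem:segment} makes $\z$ affine on $[0,t_f]$, contrary
to~\eqref{eq:blocked}.
\end{proof}

This proves that there are three phases. We next determine the motion on
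the boundary arc and at its two ends.

\subsection{Boundary Motion}
Since $\btau_\phi^\top\ut=-\sin(\phi-\theta)$, a tangential relative
velocity $\lambda\btau_\phi$ satisfies the speed constraint
$\|\lambda\btau_\phi+\ut\|=1$ exactly when
\begin{equation}
\lambda=0\qquad\text{or}\qquad\lambda=2\sin(\phi-\theta).
\label{eq:branches}
\end{equation}
These are the co-moving and traversing branches of~\cite{FaysalEtAl2026}.
On the traversing branch, the double-angle formulas give the leader
velocity
\begin{equation}
\ut+2\sin(\phi-\theta)\btau_\phi=\mathbf{u}_{2\phi-\theta}.
\label{eq:heading}
\end{equation}
On $[t_e,t_x]$, write $\z(t)=R\mathbf{u}_{\phi(t)}$ with $\phi$ Lipschitz,
and set $f(\phi)\triangleq(2/R)\sin(\phi-\theta)$.

\begin{lemma}[No Rest on the Boundary]
\label{lem:motion}
The boundary angle satisfies $\dot\phi=f(\phi)\ne0$ everywhere on
$[t_e,t_x]$.
\end{lemma}

\begin{proof}
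By~\eqref{eq:branches}, $\dot\phi=\chi(t)f(\phi)$ almost everywhere, where
$\chi$ is the indicator of the set of times at which $\dot\phi\ne0$. Let
$\Phi$ solve $\Phi'=f(\Phi)$ with $\Phi(0)=\phi(t_e)$, and let
\[
\sigma(t)\triangleq\int_{t_e}^{t}\chi(s)\,\mathrm{d}s.
\]
Both $\phi$ and $\Phi\circ\sigma$ solve $\dot\xi=\chi(t)f(\xi)$ with the
same initial value. Since $f$ is Lipschitz, they coincide by Gronwall's
inequality. Hence, by~\eqref{eq:branches}, $R\mathbf{u}_{\Phi}$ is a safe
motion from $\z(t_e)$ to $\z(t_x)$ of duration $\sigma(t_x)$.

Lemma~\ref{lem:fastest} gives $\sigma(t_x)\ge t_x-t_e$. Thus $\chi=1$
almost everywhere, and $\phi(t)=\Phi(t-t_e)$ is a nonconstant solution of
$\dot\phi=f(\phi)$. By uniqueness, it never meets a zero of $f$.
\end{proof}

\subsection{Boundary Junctions}

\begin{lemma}[Matching Velocities]
\label{lem:junction}
At each $t_j\in\{t_e,t_x\}$, both one-sided leader velocities equal
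$\mathbf{u}_{2\phi(t_j)-\theta}$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:arc} and~\ref{lem:motion}, both one-sided relative
velocities are nonzero multiples of $\btau_{\phi(t_j)}$. Both satisfy the
speed constraint, so both lie on the traversing branch
of~\eqref{eq:branches}, and \eqref{eq:heading} applies.
\end{proof}

Returning to the original units, we obtain
\cite[Theorem~1]{FaysalEtAl2026} together with the boundary and junction
laws that accompany it there.

\begin{theorem}[Three-Phase Minimum-Time Trajectory]
\label{thm:main}
Consider the equal-speed problem \eqref{eq:pursuer}--\eqref{eq:feasible},
and suppose that the direct trajectory is infeasible. Then every
minimum-time trajectory has exactly three phases. There are times
$0<t_e<t_x<t_f$ such that the safety constraint is active precisely on
$[t_e,t_x]$, and the following hold.
\begin{enumerate}
\item On $[0,t_e]$, the leader moves straight with heading
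$2\phi(t_e)-\theta$.
\item On $[t_e,t_x]$, it follows the boundary arc
$\x_L=\x_P+R\mathbf{u}_\phi$ with heading $2\phi-\theta$, where
\[
\dot\phi=\frac{2v}{R}\sin(\phi-\theta)\ne0.
\]
\item On $[t_x,t_f]$, it moves straight to the goal with heading
$2\phi(t_x)-\theta$.
\end{enumerate}
In particular, the leader velocity is continuous.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:arc} gives the three phases and the straightness of the
first and the last. Lemma~\ref{lem:motion} and \eqref{eq:heading} give the
motion on the boundary arc, and Lemma~\ref{lem:junction} gives the headings
of the two segments.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:fastest}--\ref{lem:arc} do not use the dimension. With
balls, half-spaces, and tangent hyperplanes in place of their planar
counterparts, they prove the straight--boundary--straight structure in
$\mathbb{R}^n$, $n\ge2$, under the same hypotheses. Such an extension is
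mentioned without proof in~\cite{FaysalEtAl2026}. We have proved
Lemmas~\ref{lem:motion} and~\ref{lem:junction} only in the plane.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
For a triggered pursuer of equal speed, strictly safe endpoints, and an
infeasible direct path, the three-phase theorem follows from one fact: an
optimal trajectory cannot be made faster in the frame of the pursuer.
Comparing it with straight segments gives the three phases and the
tangency. Comparing it with uninterrupted motion along the circle gives the
boundary dynamics, and the speed constraint then matches the velocities at
the junctions. These are the properties on which the trajectory
construction of~\cite[Section~IV]{FaysalEtAl2026} relies, so that
construction does not need the restriction to finitely many junctions.

The argument uses the constant velocity of the pursuer and the leader's
ability to co-move with it. Unequal speeds and maneuvering pursuers are not
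treated here.

\end{document}
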